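# A Short Proof that Expected Per-Round Utility Ranks Two Strategies in the Cultaptation Population Recurrence

Claude

*Autonomous unpublished manuscript*

## Abstract

Strategies for learning from others can be compared by letting them compete in an evolutionary game. For the game Cultaptation, the main theorem of Carr, Raboin, Parker, and Nau says that one of two competing strategies has the larger long-run population if and only if it has the larger expected per-round utility (EPRU). Their argument describes the population by a deterministic recurrence. We show the following:

1. For that recurrence, the theorem follows from a single comparison of the lower and upper limits of a strategy's share of births. The proof covers every pair of strategies, every initial profile, and all death and mutation probabilities in $(0,1)$.
2. Read literally as a statement about the finite random game, the theorem is false, even with 100 agents. If agents' histories are independent, with laws that do not depend on the population size, then the strategy with larger EPRU does win in every sufficiently large population.

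**Keywords:** Cultaptation, Social Learning, Replicator Dynamics

## 1 Introduction

An agent that needs a new skill can discover one or copy one, and either choice takes time away from the skills it already has. Cultaptation was designed to study this tradeoff, and was the subject of an international tournament [9]. A strategy wins by spreading through the population. To design good strategies, one would like to predict this outcome from the life of a single agent.

Carr, Raboin, Parker, and Nau [5] proposed EPRU for this purpose. Their Theorem 1 states that EPRU and score rank two competing strategies in the same order, and it is the reason their algorithms maximize EPRU. Our aims are to simplify its proof and to settle which model it applies to. The results are these:

1. **A short proof (Section 6).** We prove the theorem for the two-strategy population recurrence on which the argument of [5] is based. The proof consists of one elementary lemma and one decreasing function. It includes the convergence of the population, which [5] asserts without proof, and the case of zero EPRU, which the calculation in [5] excludes.

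   *Generalizability:* Per-round utility can be replaced by any bounded nonnegative fitness whose mean depends only on an agent's strategy and age.

2. **The finite random game (Section 7).** The recurrence replaces the expectation of a ratio by a ratio of expectations, so it is not an exact description of the random game. We give a counterexample to the theorem in that game, using the tournament's population size, death probability, and mutation probability. Thus no proof can establish that stronger reading. We also show that, for independent histories with fixed laws, the recurrence gives the correct long-run shares as the population size tends to infinity.

The proof of the main theorem needs only Sections 5 and 6.

## 2 Cultaptation Social-Learning Game

We summarize the rules for two strategies, following [5]. There are $N$ agents and finitely many exploitation actions. Each action has a value drawn from a distribution $\pi$ on a finite subset of $[0,v_{\max}]$. On each round, that value is redrawn with probability $c$.

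**Actions.** On each round an agent does one of three things. It may *innovate*, learning a random unknown action and its value. It may *observe* an action that another agent exploited on the previous round. Or it may *exploit* a known action and collect its current value. Only exploitation pays.

**Strategies.** An agent's *history* $h$ lists its actions and percepts, and the length $|h|$ is its *age*. A strategy chooses the next action from the history. The *per-round utility* $\mathrm{PRU}(h)$ is the total payoff in $h$ divided by $|h|$.

**Reproduction and mutation.** After each round, each agent independently dies with probability $d$ and a newborn takes its place. With probability $m$ the newborn is a mutant and receives either strategy with equal probability. Otherwise it inherits the strategy of a parent, chosen from that round's agents in proportion to PRU. If every PRU is zero, the parent is chosen uniformly, as in [5, Example 3].

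**Scoring.** The score of a strategy is the long-run time average of the number of agents using it.

## 3 Motivating Discussion

The difficulty in the theorem is feedback through age. A strategy's mean fitness depends on how old its users are. Their ages depend on past births, which depend in turn on past fitness.

The proof in [5, Section 6.2] handles these quantities one after another. It introduces reset events, uses them to argue that mean fitness converges (Lemma 1), and identifies the limit with EPRU (Lemma 2). It then asserts that the populations converge, derives a quadratic equation for their limit, and appeals to monotonicity of a root (Lemma 3). Finally it applies the Stolz–Cesàro theorem (Lemma 4).

We follow just one quantity, a strategy's share of the newborns. If this share is eventually at least $y$, then the strategy holds at least a share $y$ of every age class except the very old. Its total fitness per member of the population is therefore asymptotically at least $y$ times its EPRU, whether or not anything converges. Feeding this bound and the matching upper bound back into the birth rule yields convergence and the ranking together.

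## 4 Related Work

### 4.1 Social Learning and Reproductive Success

Rendell et al. [9] describe and analyze the Cultaptation tournament. The theorem, the definition of EPRU, and the recurrence studied here all come from Carr et al. [5]. Related treatments of reproductive success appear in their earlier paper [4] and in Carr's dissertation [3]. Our comparison of proofs is with [5] only, and we know of no simpler published proof.

Antal, Nowak, and Traulsen [1] give an exact criterion for one of two strategies to be more abundant in a class of finite birth–death processes. Their payoffs are determined by the current strategy counts, whereas ours depend on age and history. Gillespie [6] showed that variance in reproductive success can outweigh a higher mean in a finite population. Our counterexample is built on that idea.

### 4.2 Related Mathematical Techniques

The tools we use are classical, and our contribution is to apply them to this theorem. Expressing a population in terms of past births goes back to Sharpe and Lotka [10]. Squeezing a solution between lower and upper limits is standard for monotone difference equations; see Kulenović and Ladas [8] and [2, Theorem 1.1]. Obtaining uniqueness of a fixed point of $\varphi$ from the decrease of $\varphi(x)/x$ is the scalar form of Krasnosel'skii's concavity method [7]. The appendix uses the reset idea of [5], together with lower and upper limits in probability as in Verdú and Han [11]. No result from these works is assumed in our proofs.

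## 5 Formal Model

Fix game parameters $G$ with $0<d<1$ and $0<m<1$, and a set of strategies $\mathbf S=\{s,s'\}$.

### 5.1 Evaluating Strategies

In the model of [5], an agent using strategy $t$ that reaches age $|h|$ has history $h$ with a probability $P(h\mid t,\mathbf S)$ that does not depend on when it was born. How this probability is computed will not matter. For $a\ge1$, put

$$
w_a=d(1-d)^{a-1},\qquad u_a=\sum_{|h|=a}P(h\mid s,\mathbf S)\,\mathrm{PRU}(h),
$$

and define $u'_a$ likewise for $s'$. Then $\sum_a w_a=1$ and $0\le u_a,u'_a\le v_{\max}$.

**Definition** ([5, Section 5.5]). The *expected per-round utilities* of the two strategies are

$$
U=\mathrm{EPRU}(s\mid G,\mathbf S)=\sum_{a\ge1}w_au_a,\qquad
U'=\mathrm{EPRU}(s'\mid G,\mathbf S)=\sum_{a\ge1}w_au'_a .
$$

### 5.2 The Population Recurrence

Let $p_r$ be the fraction of the population using $s$ on round $r$, with $p_1\in[0,1]$ arbitrary. Let $NF_r$ be the total expected PRU of the users of $s$, so that each user of age $a$ contributes $u_a$. Define $F'_r$ likewise for $s'$. In the notation of [5], $Np_r=\mathrm{EP}(s,r)$ and $F_r=p_r\,\mathrm{EAU}(s,r)$, where EAU is the expected PRU of a randomly chosen user of the strategy.

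The recurrence of [5, Section 6.2], divided by $N$, is

$$
p_{r+1}=(1-d)p_r+d\,x_r,\qquad
x_r=\frac m2+(1-m)\frac{F_r}{F_r+F'_r}. \tag{1}
$$

That is, after round $r$ a fraction $d$ of every age and strategy class dies, and a share $x_r$ of the newborns use $s$. When $F_r+F'_r=0$, parents are chosen uniformly and the ratio is read as $p_r$. The scores under the recurrence are

$$
\mathrm{score}(s)=\lim_{R\to\infty}\frac NR\sum_{r=1}^R p_r,\qquad
\mathrm{score}(s')=\lim_{R\to\infty}\frac NR\sum_{r=1}^R(1-p_r).
$$

## 6 Analysis of EPRU

We first bound population and fitness in terms of the share of births, and then deduce the theorem.

### 6.1 EPRU Determines the Winner

Let $y=\liminf x_r$ and $z=\limsup x_r$. By (1), $m/2\le y\le z\le1-m/2$.

**Lemma 1** *Every limit point of $(p_r,F_r,F'_r)$ lies in*

$$
[y,z]\times[Uy,\,Uz]\times[U'(1-z),\,U'(1-y)].
$$

**Proof.** On round $r$, the agents of age $a<r$ form a fraction $w_a$ of the population. They were born just after round $r-a$, so a share $x_{r-a}$ of them use $s$. The surviving founders form a fraction $(1-d)^{r-1}$. Hence, up to errors tending to zero,

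$$
p_r=\sum_{a<r}w_a\,x_{r-a},\qquad
F_r=\sum_{a<r}w_au_a\,x_{r-a},\qquad
F'_r=\sum_{a<r}w_au'_a\,(1-x_{r-a}). \tag{2}
$$

The three sequences of weights are nonnegative and sum to $1$, $U$, and $U'$. Given $\delta>0$, choose $A$ so that each has total weight less than $\delta$ on ages $a>A$. For large $r$, all of $x_{r-1},\dots,x_{r-A}$ lie in $[y-\delta,z+\delta]$. Substitute these bounds in (2) and let $\delta\to0$. $\square$

**Theorem 1** *Under recurrence (1), with $0<d,m<1$ and any initial profile, both scores exist, and*

$$
\mathrm{score}(s)>\mathrm{score}(s')\iff
\mathrm{EPRU}(s\mid G,\mathbf S)>\mathrm{EPRU}(s'\mid G,\mathbf S).
$$

**Proof.** By symmetry, it suffices to show that $s$ wins when $U>U'$ and ties when $U=U'$. So let $U\ge U'$. We may also assume $U>0$: if $U=U'=0$, then every $u_a$ and $u'_a$ is zero, and (1) is the same as if they were all $1$.

Take a subsequence on which $x_r\to y$ and $(F_r,F'_r)$ converges, and another on which $x_r\to z$ and $(F_r,F'_r)$ converges. For $F>0$ and $F'\ge0$, the ratio $F/(F+F')$ is continuous, nondecreasing in $F$, and nonincreasing in $F'$. Since $Uy>0$, Lemma 1 and (1) give

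$$
y\ge\frac m2+\frac{(1-m)Uy}{Uy+U'(1-y)},\qquad
z\le\frac m2+\frac{(1-m)Uz}{Uz+U'(1-z)}. \tag{3}
$$

Dividing by $y$ and $z$ respectively, we get $g(y)\le1\le g(z)$, where

$$
g(x)=\frac{m}{2x}+\frac{(1-m)U}{U'+(U-U')x}.
$$

This function is strictly decreasing on $(0,1]$, so $z\le y$. Thus $x_r$ converges to a number $x^*$ with $g(x^*)=1$. Lemma 1 gives $p_r\to x^*$, so the scores are $Nx^*$ and $N(1-x^*)$. Finally,

$$
g(1/2)=1+(1-m)\frac{U-U'}{U+U'} .
$$

Hence $x^*>1/2$ if $U>U'$, and $x^*=1/2$ if $U=U'$. $\square$

### 6.2 The Initial Profile and Mean Fitness

Two further conclusions of [5] follow at once.

**Corollary 1** *Under the assumptions of Theorem 1, the scores do not depend on the initial profile, and $\mathrm{EAU}(t,r)\to\mathrm{EPRU}(t\mid G,\mathbf S)$ for each $t\in\mathbf S$.*

**Proof.** The equation $g(x^*)=1$ has only one solution and does not involve $p_1$. By Lemma 1 with $y=z=x^*$, we have $F_r/p_r\to U$ and $F'_r/(1-p_r)\to U'$. $\square$

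We have computed EAU from the ages of each strategy's own users. One might instead read the recurrence of [5] as taking the EAUs to be given sequences that converge to $U$ and $U'$, not both zero. The same proof covers this reading. In that case $F_r=Up_r+o(1)$ and $F'_r=U'(1-p_r)+o(1)$, so Lemma 1 follows from its first coordinate.

## 7 The Finite Random Game

Let $n(s,r)$ be the actual number of users of $s$ on round $r$ of the game in Section 2. Theorem 1 of [5] is worded in terms of these numbers, and its proof treats (1) as an exact equation for their expectations. This section examines that step. Nothing in it is needed for Section 6.

### 7.1 A Strategy with Higher EPRU Can Lose

A rare, enormous payoff can raise EPRU without limit, but it can win no more than all of a round's births.

**Proposition 1** *There is an instance of the random game with $N=100$, $d=m=0.02$, and two pure strategies such that $U'>U>0$ and yet, for every initial profile,*

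$$
\liminf_{r\to\infty}\mathbb E\,n(s,r)\ge59 .
$$

**Proof.** Let $c=10^{-3}$. Let $\pi$ give the value $10^7$ with probability $10^{-4}$, and the value $1$ otherwise. Both strategies innovate at age 1. At age 2, strategy $s$ exploits the learned action if its reported value was $1$, and $s'$ exploits it if its reported value was $10^7$. On all other occasions both strategies observe and ignore the result.

An agent's PRU at age $a\ge2$ is its age-2 payoff divided by $a$. With $C=\sum_{a\ge2}w_a/a$, it follows that

$$
0<U\le C\,(1+c\cdot10^{-4}\cdot10^7)=2C,\qquad
U'\ge C\cdot10^{-4}(1-c)\,10^7=999\,C .
$$

Now condition on the death, after round $r$, of the agent in a given place. Consider two events.

- $H$: one of the other 99 places holds an agent of age at least 2 that received $s$ by mutation and survives round $r$. Death and mutation draws are independent across places, and each place qualifies with probability tending to $(1-d)^2m/2=0.009604$. Thus $\Pr(H)>1-e^{-0.95}>0.61$ for large $r$.
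- $J$: some agent playing on round $r$ saw the value $10^7$ when it innovated. Birth times are independent of action values, so a union bound gives $\Pr(J)\le100\cdot10^{-4}=0.01$.

On $H\setminus J$, some user of $s$ has positive PRU and every user of $s'$ has zero PRU, so the parent must use $s$. For large $r$, the newborn therefore uses $s$ with probability at least $0.01+0.98\cdot0.60>0.59$. Summing over places gives

$$
\mathbb E\,n(s,r+1)\ge(1-d)\,\mathbb E\,n(s,r)+59d
$$

for large $r$, which implies the claim. $\square$

If $s'$ had the higher score almost surely, bounded convergence would make the time averages of $\mathbb E\,n(s,r)$ tend to at most 50. Proposition 1 therefore refutes the literal statement, for realized scores as well as expected ones. Its proof is unchanged if dying agents are barred from being parents, or if each agent faces an independent copy of the action values.

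### 7.2 Large Populations

Say that the random game has *independent histories* if each agent's history, given its strategy $t$, is generated according to $P(\cdot\mid t,\mathbf S)$ with its own independent randomness. This is an additional assumption, since agents in the tournament share their action values. Under it, the argument of Section 6 carries over.

**Theorem 2** *Suppose that histories are independent, and that their laws and the parameters $0<d,m<1$ do not depend on $N$. Then for each $N$ the realized score of $s$ is almost surely constant. As $N\to\infty$, this constant divided by $N$ tends to the limit $x^*$ of $p_r$ under (1). In particular, if $U>U'$, then $s$ wins almost surely for all sufficiently large $N$.*

The proof is in Appendix A.

## 8 Conclusion

For the two-strategy population recurrence of Carr et al., the lower and upper limits of the share of births satisfy $g(y)\le1\le g(z)$ for a strictly decreasing function $g$. This gives convergence, independence of the initial profile, and the ranking by EPRU. In the finite random game the ranking can fail. With independent histories whose laws are fixed, a strict EPRU advantage is decisive once the population is large enough.

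We have not treated three or more strategies. In that setting a lower bound on one strategy's births no longer determines the rivals' combined fitness bound sharply, so convergence would need a further argument.

## A Proofs

**Proof of Theorem 2.** As in Theorem 1, we may assume $U\ge U'$ and $U>0$. Fix an initial profile for each $N$. Now let $p_r=n(s,r)/N$, and let $F_r$ and $F'_r$ be the realized PRU totals divided by $N$. The formula for $x_r$ in (1) is then the exact conditional probability that a newborn uses $s$. Limits in probability below are taken as $\min(r,N)\to\infty$.

Fix $a<r$ and condition on the play through the actions of round $r-a$. The $N$ places contribute independently to the age-$a$ part of $NF_r$. Each contribution lies in $[0,v_{\max}]$, is nonzero with probability at most $w_a$, and has mean $w_au_ax_{r-a}$. Its variance is thus at most $v_{\max}^2w_a$. Applying Cauchy–Schwarz to each age, summing, and adding the founders gives

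$$
\mathbb E\,\Bigl|F_r-\sum_{a<r}w_au_ax_{r-a}\Bigr|
\le v_{\max}\Bigl(N^{-1/2}\sum_{a\ge1}\sqrt{w_a}+(1-d)^{r-1}\Bigr).
$$

The series is geometric, and the same reasoning applies to $F'_r$ and $p_r$. So (2) holds with errors tending to zero in probability.

Define

$$
y=\sup\{\theta:\Pr(x_r<\theta)\to0\},\qquad
z=\inf\{\theta:\Pr(x_r>\theta)\to0\},
$$

so that $m/2\le y\le z\le1-m/2$. For fixed $A$ and $\delta>0$, a union bound shows that $x_{r-1},\dots,x_{r-A}$ all lie in $[y-\delta,z+\delta]$ with probability tending to 1. Truncating (2) as in Lemma 1, we find that the distance from $(p_r,F_r,F'_r)$ to the box in that lemma tends to zero in probability.

By continuity and monotonicity of $F/(F+F')$, the distance from $x_r$ to $[y\,g(y),\,z\,g(z)]$ also tends to zero in probability. The definitions of $y$ and $z$ now give $y\ge y\,g(y)$ and $z\le z\,g(z)$, which is (3). Hence $y=z=x^*$, and $p_r\to x^*$ in probability. Since $0\le p_r\le1$, for each $\epsilon>0$ there is a $K$ such that

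$$
|\mathbb E\,p_r-x^*|\le\epsilon\qquad\text{for all } r,N\ge K. \tag{4}
$$

Finally, fix $N$. After each round, independently and with probability $(dm)^N>0$, all agents die and are replaced by mutants. From the first such event onward, these events cut the play into independent, identically distributed blocks of finite mean length. By the strong law of large numbers, the time average of $p_r$ converges almost surely to a constant. By bounded convergence, this constant is also the limiting time average of $\mathbb E\,p_r$. By (4), it is within $\epsilon$ of $x^*$ whenever $N\ge K$. If $U>U'$, then $x^*>1/2$, and the last assertion follows. $\square$
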